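# The limits of a perfect binary switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary switch portfolio of Li, Chen, Feng and Ying uses a classifier to choose, in each period, between the 1/N portfolio and the successive constant rebalanced portfolio. We determine its worst-case regret, against the best constant rebalanced portfolio, when the classifier is never wrong. With two stocks the regret is at most $\log 2$, and no other partner for 1/N has a better guarantee. With $p\ge3$ stocks, arbitrary non-negative returns and $n\ge p^{30}$ periods, the worst-case regret has exact order $p^3\log n$. This is $p^2$ times the order guaranteed by Cover's portfolio, which has no foresight. If the returns within a period differ by a factor of at most $\kappa\ge2$, the order is $p\min(p,\kappa)^2\log n$. For fixed $p$, we also find the limit of any redesign based on deterministic strategies. A perfect switch among $m\le p$ freely designed strategies has minimax regret $\frac{p-m}{2}\log n+O(1)$. For $p\ge3$, a perfect switch between 1/N and one such strategy has minimax regret $\frac{p-2}{2}\log n+\frac12\log\log n+O(1)$.

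*Keywords:* Follow the leader; Lower bound; Minimax regret; Oracle learning rate; Universal portfolio

*JEL Classification:* C44, G11

## 1. Introduction

Sequential investment strategies are commonly judged by their regret, the amount by which their log-wealth falls short of that of the best constant rebalanced portfolio (BCRP). With $p$ stocks and $n$ periods, Cover's universal portfolio (CUP) has regret at most $(p-1)\log(n+1)$ in every market (Cover 1991, Cover and Ordentlich 1996). The minimax regret is $\frac{p-1}{2}\log n+O(1)$ (Ordentlich and Cover 1998). The aggregating algorithm (AA) places the CUP in a family indexed by a learning rate $\eta$ (Vovk and Watkins 1998). The two ends of this family are the 1/N portfolio and the successive constant rebalanced portfolio (SCRP) of Gaivoronski and Stella (2000).

Li *et al.* (2017) proposed moving between these two ends under the guidance of a classifier. Their binary switch portfolio (BSP) tries to imitate an oracle that takes the better end in every period. They adopted oracle wealth as a benchmark and reported that, in their numerical work, it greatly exceeded the wealth of the BCRP. No classifier can earn more than the oracle, so the oracle marks how far the method can be improved by better prediction.

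Little seems to be known about this limit. The oracle inherits the guarantees of the SCRP. When the returns within a period differ by a factor of at most $\kappa$, the analysis of Hazan *et al.* (2007) gives regret of order at most $p\kappa^2\log n$ over long horizons. This bound is void for unrestricted returns. Classical lower bounds do not apply, because the oracle looks ahead. Indeed, for linear and suitably regular convex losses, Bhaskara *et al.* (2023) showed that taking the better of two *randomized* actions gives regret independent of the horizon against an oblivious adversary. Di Gregorio *et al.* (2026) study a version with fewer, noisy comparisons.

We determine the worst-case regret of the oracle exactly for two stocks, and up to absolute constants for more stocks over long horizons. With two stocks, the oracle always retains half of the wealth of the BCRP, and the SCRP is an optimal partner for 1/N. With $p\ge3$, $\kappa\ge2$ and $n\ge p^{30}$, the worst-case regret has order $p\min(p,\kappa)^2\log n$. Foresight thus caps the effective value of $\kappa$ at $p$ and gives no further improvement in order.

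We then allow the underlying strategies to be redesigned. For fixed $p$, each additional deterministic strategy offered to a perfect classifier saves $\frac12\log n$, the cost of one stock. If $p\ge3$ and one of two strategies must be 1/N, an extra $\frac12\log\log n$ is necessary and sufficient.

Several ingredients come from earlier work. The upper bound for the oracle adapts the determinant argument of Hazan *et al.* (2007). Our example moves the leader with nearly flat returns and then rewards stocks that the leader does not hold. Zimmert *et al.* (2022) used this device against the log-barrier regularized leader. The new difficulty is that 1/N must never profit from these rewards, and we overcome it with a weighted binary code. In section 3, the partner strategy uses a potential of the iProd type (Koolen and van Erven 2015). The lower bounds there start from the usual Bayesian mixture argument (see Clarke and Barron 1994).

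Section 2 states the results for the oracle, and section 3 treats redesigned switches. Section 4 constructs the worst-case market, and section 5 concludes. Appendix 1 lists the known results that we use, and appendix 2 contains all proofs.

## 2. The oracle switch

### 2.1. Portfolios and regret

A *market* is a sequence of non-zero vectors $x_t\in[0,\infty)^p$ of gross returns. Let $\mathcal M_\kappa$ be the class of markets with $\max_jx_{t,j}\le\kappa\min_jx_{t,j}$ for every $t$, and let $\mathcal M_\infty$ be the class of all markets. Condition (A.2) of Li *et al.* (2017), which confines returns to $[c_1,c_2]$, gives $\kappa=c_2/c_1$.

Let $B$ be the simplex of portfolios, $e_j$ the unit vectors, $\mathbf 1$ the vector of ones, and $u=\mathbf 1/p$ the 1/N portfolio. A constant rebalanced portfolio $b$ has wealth
$$W_n(b)=\prod_{t=1}^nx_t^Tb .$$
Let $b_n^*$ maximize $W_n$, with $b_0^*=u$. Ties may be broken arbitrarily. The SCRP holds $b_{t-1}^*$ in period $t$. The wealth and regret of the *binary oracle* are
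$$W_n^*=\prod_{t=1}^n\max\{x_t^Tu,\;x_t^Tb_{t-1}^*\},\qquad R_n^*=\log W_n(b_n^*)-\log W_n^*. \tag{1}$$
This is the oracle in equation (10) of Li *et al.* (2017). Whatever its classifier and threshold, the BSP has wealth at most $W_n^*$.

### 2.2. Two stocks

Most experiments in Li *et al.* (2017) use pairs of stocks. For pairs, the oracle has a guarantee that does not weaken with time.

**Theorem 2.1.** *Let $p=2$. For every market, every $n\ge1$ and every $b\in B$,*
$$W_n^*\ge\frac{W_n(b)}{2\max(b_1,b_2)} .$$
*Moreover, $\sup_{\mathcal M_\infty}R_n^*=\log2$. Replacing the SCRP in (1) by another deterministic non-anticipating strategy cannot lower this supremum.*

*Remark 1.* Used alone, the SCRP can be ruined and 1/N can have linear regret. The guarantee is a property of the two together.

### 2.3. Three or more stocks

The following theorem is our main result.

**Theorem 2.2.** *Let $p\ge3$, $2\le\kappa\le\infty$ and $G=\min(p,\kappa)$.*

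(a) *For every market in $\mathcal M_\kappa$ and every $n\ge1$,*
$$R_n^*\le3pG^2\log(n+1).$$

(b) *There is a market in $\mathcal M_\kappa$, with all returns in $[3/4,\,1+G/50]$, such that*
$$R_n^*\ge c\,pG^2\log n\qquad\text{for all }n\ge p^{30},$$
*where $c>0$ is an absolute constant.*

*Remark 2.* Part (b) applies to the BSP with any classifier, including one that sees the future. Take $\kappa\ge p$ and $p$ sufficiently large. In this market, the ratio of the wealth of the BSP to that of the CUP is at most $(n+1)^{p-1}n^{-cp^3}$, which tends to zero.

Li *et al.* (2017) arrive at (1) by restricting an oracle that may use every learning rate. With the uniform prior $\pi_0$, the AA holds
$$b_t^{(\eta)}=\frac{\int b\,W_{t-1}(b)^\eta\,\pi_0(db)}{\int W_{t-1}(b)^\eta\,\pi_0(db)},\qquad b_t^{(\infty)}=b_{t-1}^* .$$
Thus $\eta=0$ gives 1/N and $\eta=1$ gives the CUP. Let $R_n^{\rm all}$ be the regret of the oracle that earns $\sup_{0\le\eta\le\infty}x_t^Tb_t^{(\eta)}$ in period $t$.

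**Proposition 2.3.** *For $p\ge3$,*
$$\frac{p-2}{2}\log n-O_p(1)\le\sup_{\mathcal M_\infty}R_n^{\rm all}\le(p-1)\log(n+1).$$

*Remark 3.* For unrestricted returns and long horizons, keeping only the rates $0$ and $\infty$ therefore multiplies the worst-case regret by a factor of order $p^2$. Restoring the single rate $\eta=1$ removes this factor.

## 3. The best switching method

### 3.1. Switching among $m$ strategies

**Definition 3.1.** An *$m$-menu* specifies, for each period $t$, portfolios $c_{t,1},\dots,c_{t,m}$ that are deterministic functions of $x_1,\dots,x_{t-1}$. Its *perfect switch* has wealth
$$\widehat W_n=\prod_{t=1}^n\max_{i\le m}x_t^Tc_{t,i}.$$
Let $\mathcal R_n(p,m)$ be the infimum, over $m$-menus, of $\sup_{\mathcal M_\infty}\log\{W_n(b_n^*)/\widehat W_n\}$. Let $\mathcal R_n^u(p)$ be the same infimum over 2-menus with $c_{t,1}=u$ for all $t$.

**Theorem 3.2.** *For $p\ge2$ and $1\le m\le p$,*
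$$\mathcal R_n(p,m)=\frac{p-m}{2}\log n+O_p(1).$$
*The lower bound holds already over $\mathcal M_2$.*

*Remark 4.* The case $m=1$ is the classical minimax theorem. The upper bound is attained by using the classifier only to pick the best of $m$ fixed stocks. The theorem shows that no adaptive choice of menu improves on this by more than a constant.

### 3.2. The best partner for the 1/N portfolio

The BSP falls back on 1/N whenever its classifier is in doubt, so there is reason to keep 1/N on the menu. The following strategy takes the place of the SCRP.

Let $\pi_\partial$ be the distribution on the boundary $\partial B$ obtained by choosing one of the $p$ facets uniformly and drawing from the Dirichlet$(\frac12,\dots,\frac12)$ law on it. Let $\Pi$ be the product of the Beta$(\frac12,\frac12)$ law on $[0,1]$ and $\pi_\partial$.

**Algorithm 1.** Set $U_0(r,c)=1$ on $[0,1]\times\partial B$. For $t=1,2,\dots$:

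*Step 1.* Offer $u$ and
$$c_t=\frac{\int rc\,U_{t-1}(r,c)\,d\Pi}{\int r\,U_{t-1}(r,c)\,d\Pi}.$$

*Step 2.* Observe $x_t$ and put $y_t=x_t/\max\{x_t^Tu,x_t^Tc_t\}$.

*Step 3.* Set $U_t(r,c)=U_{t-1}(r,c)\,(1-r+r\,y_t^Tc)$.

**Theorem 3.3.** *For fixed $p\ge3$, as $n\to\infty$,*
$$\mathcal R_n^u(p)=\frac{p-2}{2}\log n+\frac12\log\log n+O_p(1).$$
*The perfect switch of Algorithm 1 attains the upper bound without knowing $n$. The lower bound holds already over $\mathcal M_2$.*

*Remark 5.* The bounded regret in theorem 2.1 is therefore special to two stocks. For $p\ge3$ and unrestricted returns, a better partner reduces the coefficient of $\log n$ from order $p^3$ to $(p-2)/2$, and no further.

## 4. The worst-case market

We now construct the market of theorem 2.2(b). Put
$$h=G/50,\qquad q=\lfloor p/3\rfloor,\qquad \gamma_l=\frac1{l(l+1)},$$
so that $1/25\le h\le p/50$ and $\sum_{l\ge1}\gamma_l=1$. Let $L\ge0$ be the largest integer with $2^L\le\max(1,h^2)$.

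### 4.1. The stocks

There is one *base* stock $o$. There are $q$ *target* stocks, and $2L$ *code* stocks labelled $(l,0),(l,1)$ for $1\le l\le L$. All these stocks are called *active*. The others are *idle* and return $3/4$ in every period.

We have $1+2L\le p/3$. This is clear if $L=0$, and otherwise $1+2L\le3L\le6\log_2h\le6h\le p/3$. Hence at least $p/3$ stocks are idle. Below, vectors are specified on the active coordinates only, and portfolios so specified hold no idle stock.

For a word $w\in\{0,1\}^L$ and a target $i$, define a return vector and a portfolio by
$$x^{w,i}=\mathbf 1+h\Big(e_i+\sum_{l=1}^L\gamma_le_{(l,w_l)}\Big),\qquad
b^w=\frac12\sum_{l=1}^L\gamma_le_{(l,1-w_l)}+\Big(1-\frac12\sum_{l=1}^L\gamma_l\Big)e_o .$$
Then
$$(x^{w,i})^Tb^w=1,\qquad (x^{w',i})^Tb^w\ge1+\tfrac12h\gamma_l^2\quad\text{if }w'_l\ne w_l. \tag{2}$$

### 4.2. The periods

The market begins with one *opening* period for each active stock $j$, with returns $\mathbf 1+e_j/50$. Stages $\nu=1,2,\dots$ follow. They run cyclically through the $2^Lq$ pairs $(w,i)$, and one cycle is called a *pass*.

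At the start of stage $\nu$, with pair $(w,i)$, put
$$\Gamma_\nu=\sum_{s\text{ in the past}}\Big(\frac{x_s}{x_s^Tb^w}-\mathbf 1\Big),\qquad M_\nu=2500\,\nu^4p^4 .$$
The stage consists of $M_\nu$ *steering* periods with returns $\mathbf 1-\Gamma_\nu/M_\nu$, followed by one *test* period with returns $x^{w,i}$.

Write $\operatorname{osc}(x)$ for the difference between the largest and smallest active coordinates of $x$.

**Lemma 4.1.** *The market is well defined and has the following properties.*

(a) *All active returns lie in $[49/50,\,1+h]$, and the market belongs to $\mathcal M_\kappa$.*

(b) *The sum of $\operatorname{osc}(x_s)^2$ over all steering periods is at most $1/1250$.*

(c) *From the second period on, the SCRP earns strictly more than 1/N in every period.*

(d) *In a test period with returns $x^{w,i}$, the SCRP holds $b^w$.*

*Remark 6.* The weights $\gamma_l$ serve two purposes. They are summable, so a test adds at most $2h/p$ to the return of 1/N, which the idle stocks offset. They also decay only polynomially, whereas the fraction of words first differing from $w$ at position $l$ is $2^{-l}$. By (2), tests with other words then add only bounded curvature, on average, to the log-wealth at $b^w$ in the direction of stock $i$. Each of the roughly $pG^2$ pairs therefore costs the SCRP its own multiple of $\log n$.

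## 5. Concluding remarks

With a perfect classifier, the pairing of 1/N with the SCRP is minimax optimal among switches that retain 1/N when there are two stocks. With many stocks and unrestricted returns, its worst-case regret over long horizons exceeds the optimum by a factor of order $p^2$. Only a change of strategies can remove this loss.

These are worst-case statements. The market in section 4 satisfies the boundedness condition (A.2) of Li *et al.* (2017). It does not satisfy their non-degeneracy condition (A.1), or their condition (A.4) that the BCRP holds every stock. We have not optimized the constant $c$ or the exponent 30. The lower bounds in section 3 concern deterministic menus, and we make no claim for randomized ones.

## Appendix 1. Known results

**(K.1)** (Cover and Ordentlich 1996.) For any number $p$ of stocks, any $n\ge0$ and any non-negative returns,
$$\int W_n\,d\pi_0\ge\frac{\max_bW_n(b)}{(n+1)^{p-1}},\qquad \int W_n\,d\pi_{1/2}\ge\frac{\max_bW_n(b)}{2(n+1)^{(p-1)/2}},$$
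where $\pi_{1/2}$ is the Dirichlet$(\frac12,\dots,\frac12)$ law. Each integral is the wealth of the AA with $\eta=1$ and the corresponding prior.

**(K.2)** If $V$ is positive definite and $V'=V+yy^T$, then
$$\frac{\det V'}{\det V}=1+y^TV^{-1}y=\frac1{1-y^TV'^{-1}y}.$$
In particular, $y^TV'^{-1}y\le\log(\det V'/\det V)$.

## Appendix 2. Proofs

Multiplying any $x_t$ by a positive number changes neither the maximizers $b_s^*$ nor the regret $R_n^*$.

**Proof of Theorem 2.1.** Scale $x_t$ to $(1+z_t,1-z_t)^T$ with $|z_t|\le1$. Write $b=(\frac{1+\theta}2,\frac{1-\theta}2)^T$, so that $x_t^Tb=1+\theta z_t$. The first assertion becomes
$$W_t(\theta)\le(1+|\theta|)W_t^*\qquad(-1\le\theta\le1).$$
This holds for $t=0$. Assume it for $t-1$, and by symmetry let $z=z_t\ge0$. Put $a=\max(\theta_{t-1}^*,0)$, where $\theta_{t-1}^*$ represents the SCRP. The oracle earns $1+az$.

If $\theta\le a$, then $1+\theta z\le1+az$ and the inequality persists. Suppose $\theta>a$. The log-concave function $W_{t-1}$ is non-increasing to the right of $\theta_{t-1}^*$, so
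$$W_t(\theta)\le W_{t-1}(a)(1+\theta z)\le(1+a)(1+\theta z)W_{t-1}^*\le(1+\theta)(1+az)W_{t-1}^* .$$
The last step holds because the two coefficients differ by $(\theta-a)(1-z)\ge0$. This completes the induction and gives $R_n^*\le\log2$.

Any partner puts weight at most $1/2$ on some stock $j$ in the first period. Take $x_1=e_j$, and $x_t=\mathbf 1$ afterwards. The switch ends with wealth $1/2$ and the BCRP with wealth 1. □

**Proof of Theorem 2.2(a).** Put $y_t=x_t/\max\{x_t^Tu,x_t^Tb_{t-1}^*\}$. Then $y_t^Tb_{t-1}^*\le1$. Since $y_t^Tu\le1$, each coordinate of $y_t$ is at most $p$ and at most $\kappa$. Hence $0\le y_t^Tb\le G$ on $B$.

Let $F_t(b)=\sum_{s\le t}\log y_s^Tb$ and $r_t=F_t(b_t^*)-F_{t-1}(b_{t-1}^*)$, so that $R_n^*=\sum_{t\le n}r_t$. Fix $t$, and put $\Delta=b_t^*-b_{t-1}^*$ and $\xi=y_t^T\Delta$.

The function $F_{t-1}$ is finite on the segment from $b_{t-1}^*$ to $b_t^*$. Its derivative at $b_{t-1}^*$ in direction $\Delta$ is non-positive, and $(\log)''\le-G^{-2}$ on $(0,G]$. Also, $\log y_t^Tb_t^*\le y_t^Tb_t^*-1\le\xi$. Taylor's formula therefore gives
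$$r_t\le\xi-\frac1{2G^2}\sum_{s<t}(y_s^T\Delta)^2 .$$

Let $V_t=(G^2/n)I+\sum_{s\le t}y_sy_s^T$. If $\xi>0$, then $\xi\le G$ gives $\xi^2/(2G^2)\le\xi/2$. Using $\|\Delta\|^2\le2$ and then maximizing over $\Delta$, we obtain
$$r_t\le\frac32y_t^T\Delta-\frac{\Delta^TV_t\Delta}{2G^2}+\frac1n\le\frac98G^2\,y_t^TV_t^{-1}y_t+\frac1n .$$
If $\xi\le0$, then $r_t\le0$ and the final bound still holds.

By (K.2), the arithmetic–geometric mean inequality and $\|y_t\|^2\le pG^2$,
$$\sum_{t\le n}y_t^TV_t^{-1}y_t\le\log\frac{\det V_n}{\det V_0}\le p\log(1+n^2).$$
Thus $R_n^*\le1+\frac94pG^2\log(n+1)\le3pG^2\log(n+1)$. □

**Proof of Lemma 4.1.** For a given history and a portfolio $b$ of active stocks, define
$$\Gamma(b)=\sum_s\Big(\frac{x_s}{x_s^Tb}-\mathbf 1\Big),\qquad\Omega=\sum_s\operatorname{osc}(x_s)^2 .$$
Since $b^T\Gamma(b)=0$, we have $\|\Gamma(b)\|_\infty\le\operatorname{osc}\Gamma(b)$. If all past active returns are at least $49/50$, then any two such portfolios satisfy
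$$\operatorname{osc}\{\Gamma(b')-\Gamma(b)\}\le\sum_s\frac{\operatorname{osc}(x_s)\,|x_s^T(b-b')|}{(x_s^Tb)(x_s^Tb')}\le2\Omega. \tag{B1}$$
Each steering vector of stage $\nu$ has inner product 1 with $b^w$, and so adds $-\Gamma_\nu/M_\nu$ to $\Gamma(b^w)$. Hence
$$\Gamma(b^w)=0\quad\text{just before the test period of the stage.} \tag{B2}$$

We show by induction that $\operatorname{osc}\Gamma_\nu\le\nu p^2$. For $\nu=1$, the opening periods give $\operatorname{osc}\Gamma_1\le p/50$.

Suppose the bound holds for all stages $j<\nu$. The steering returns of stage $j$ then differ from 1 by at most $jp^2/M_j\le1/2500$. Together they contribute at most $j^2p^4/M_j=1/(2500j^2)$ to $\Omega$. Each test contributes $h^2\le p^2/2500$. So at the start of stage $\nu$,
$$\Omega\le\frac{p+2+(\nu-1)p^2}{2500}\le\frac{\nu p^2}{2500}.$$
By (B2) and (2), at the portfolio of stage $\nu-1$ the vector $\Gamma$ now has oscillation $h$. By (B1), $\operatorname{osc}\Gamma_\nu\le h+2\Omega\le\nu p^2$, which completes the induction.

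These estimates prove (b) and the range in (a). The ratio of two returns in one period is at most $\frac43(1+G/50)\le\kappa$, so (a) holds.

Every idle stock earns less than every active stock in every period. Thus, for $t\ge2$, the SCRP holds only active stocks and earns at least $49/50$. In every period, the sum of $x_{t,j}-1$ over the active stocks is at most $p/25$. Over the idle stocks it is at most $-p/12$. Hence
$$x_t^Tu\le1+\tfrac1{25}-\tfrac1{12}<\tfrac{49}{50},$$
which proves (c).

After the opening periods, the log-wealth is strictly concave on the face spanned by the active stocks. By (B2), its gradient at $b^w$ just before the test is constant over the active coordinates. So $b^w$ is the unique maximizer, which proves (d). □

**Proof of Theorem 2.2(b).** Use the market of section 4. By lemma 4.1(c) and $b_0^*=u$, the oracle earns $x_t^Tb_{t-1}^*$ in every period. Therefore
$$R_n^*=\sum_{t\le n}r_t,\qquad r_t=\log W_t(b_t^*)-\log W_t(b_{t-1}^*)\ge0. \tag{B3}$$

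Let $t$ be the test period of the pair $(w,i)$ in pass $\rho$, so that $b_{t-1}^*=b^w$. Put
$$v=e_i-e_o,\qquad z_s=\frac{x_s^Tv}{x_s^Tb^w}\quad(s\le t).$$
By (B2), $\sum_{s<t}z_s=0$, and by (2), $z_t=h$. We bound $\sum_{s\le t}z_s^2$ according to the type of period.

- Only two opening periods have $z_s\ne0$. They contribute at most $2/2500\le h^2$.
- Steering periods contribute at most $2/1250\le h^2$, by lemma 4.1(a) and (b).
- Tests with a target other than $i$ have $z_s=0$.
- Tests of $(w,i)$ contribute $\rho h^2$.
- Each pair $(w',i)$ with $w'\ne w$ has been tested at most $\rho$ times. If $w'$ first differs from $w$ at position $l$, then $0\le z_s\le2/\gamma_l^2$ by (2). There are $2^{L-l}$ such words.

The last type occurs only if $L\ge1$, in which case $2^L\le h^2$. It therefore contributes at most $C_0\rho h^2$, where
$$C_0=4\sum_{l\ge1}2^{-l}l^4(l+1)^4\in[32,\infty).$$
With $C_1=C_0+3$, we conclude that $\sum_{s\le t}z_s^2\le C_1\rho h^2$.

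Take $\alpha=1/(2C_1\rho h)$. Then $\alpha\le25/70<1/2$, so $b^w+\alpha v\in B$. Every $z_s$ is at least $-1$, and $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Hence
$$r_t\ge\sum_{s\le t}\log(1+\alpha z_s)\ge\alpha h-\alpha^2C_1\rho h^2=\frac1{4C_1\rho}. \tag{B4}$$

The number of stages in a pass satisfies
$$\frac{pG^2}{25000}=\frac{h^2}2\cdot\frac p5\le2^Lq\le p^3 .$$
The opening periods and the first $\nu$ stages take at most $2502p^4\nu^5$ periods. So $\rho$ passes are complete within $2502p^{19}\rho^5\le p^{27}\rho^5$ periods. For $n\ge p^{30}$, at least $\lfloor n^{1/50}\rfloor$ passes are complete by time $n$. By (B3) and (B4),
$$R_n^*\ge\frac{pG^2}{10^5C_1}\sum_{\rho\le n^{1/50}}\frac1\rho\ge\frac{pG^2\log n}{5\cdot10^6\,C_1}.\qquad\square$$

**Proof of Proposition 2.3.** The choice $\eta=1$ and (K.1) give the upper bound.

For the lower bound, put $d=p-1$ and let $x_t$ cycle through $e_1,\dots,e_d$. After $t=sd+i$ periods, where $0\le i<d$, the stock that wins next has won $s$ times. The AA gives it weight $(\eta s+1)/(\eta t+p)$, which lies between $1/p$ and $s/t$. For $s\ge d$ we have $s/t\ge1/p$, so the oracle earns $s/t$.

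The uniform portfolio on the first $d$ stocks earns $1/d$ in every period. Over the cycle indexed by $s\ge d$, its log-wealth gains on the oracle by
$$\sum_{i=0}^{d-1}\log\Big(1+\frac i{sd}\Big)=\frac{d-1}{2s}+O_p(s^{-2}).$$
The first $d$ cycles and the last incomplete cycle contribute $O_p(1)$. Summing over $s$ proves the claim. □

**Proof of Theorem 3.2.** *Upper bound.* Merge the first $m$ stocks into one stock with return $\max_{j\le m}x_{t,j}$. On the resulting $p-m+1$ stocks, run the AA with $\eta=1$ and prior $\pi_{1/2}$. Let $c_{t,i}$ be its portfolio with the weight of the merged stock placed on stock $i$. The perfect switch earns exactly the return of the AA in the merged market. The BCRP of the merged market has wealth at least $W_n(b_n^*)$. By (K.1), the regret is at most $\frac{p-m}2\log(n+1)+\log2$.

*Lower bound.* For $m=p$, take $x_t=\mathbf 1$. Otherwise fix a menu, and put $k=p-m\ge1$ and $d=p-1$. Here and in the next proof, $C$ denotes constants depending only on $p$. Let
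$$E=\{g\in\mathbb R^p:\mathbf 1^Tg=0\},\qquad\Theta=\{\theta\in E:\|\theta\|\le1/p\},$$
so that $u+\Theta\subset B$.

For signs $\sigma_t=\pm1$, we define $x_t=\mathbf 1+\sigma_tg_t$, with $g_t\in E$ determined by the earlier signs. Regard $V_t=\sum_{s\le t}g_sg_s^T$ as an operator on $E$, with eigenvalues $\lambda_1(V_t)\ge\dots\ge\lambda_d(V_t)$. The vectors $g\in E$ with $g^Tc_{t,1}=\dots=g^Tc_{t,m}$ form a space of dimension at least $k$. By a fixed rule, choose $g_t$ in this space with $\|g_t\|=1/3$, orthogonal to $k-1$ leading orthonormal eigenvectors of $V_{t-1}$.

All returns lie in $[2/3,4/3]$, so these markets belong to $\mathcal M_2$. All portfolios on the menu earn the same return, $1+\sigma_tg_t^Tc_{t,1}$.

We claim that there are $\delta>0$ and $t_0$, depending only on $p$, such that for all signs
$$\lambda_k(V_t)\ge\delta t\qquad(t\ge t_0). \tag{B5}$$
Suppose that $\lambda_k(V_t)<\mu=\delta t$. For $s\le t$, the vector $g_s$ lies in a span of eigenvectors of $V_{s-1}$ with eigenvalues below $\mu$. Hence $g_s^T(\mu I+V_{s-1})^{-1}g_s\ge1/(18\mu)$. By (K.2),
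$$\Big(1+\frac1{18\delta t}\Big)^t\le\det(I+V_t/\mu)\le\Big(1+\frac1{9\delta}\Big)^d .$$
The left side tends to $e^{1/(18\delta)}$. For small $\delta$ and large $t$ this is a contradiction, which proves (B5).

Let $F_t(\theta)=\sum_{s\le t}\log(1+\sigma_sg_s^T\theta)=\log W_t(u+\theta)$. Let $D_t=F_t(\theta_t)$ be its maximum on $\Theta$, and let $Z_t$ be the average of $e^{F_t}$ over $\Theta$. On $\Theta$ the Hessian of $F_t$ is at most $-V_t/2$, and $\Theta$ has diameter at most 1. First-order optimality of $\theta_t$ then gives
$$F_t(\theta)\le D_t+\tfrac14-\tfrac14(\theta-\theta_t)^T(I+V_t)(\theta-\theta_t).$$
Exponentiating and evaluating a Gaussian integral, we get
$$D_t\ge\log Z_t+\tfrac12\log\det(I+V_t)-C. \tag{B6}$$

Both $2^{-n}Z_n$ and $2^{-n}\widehat W_n$ sum to 1 over the sign sequences, as one sees by summing out the signs from last to first. So $Z_n\ge\widehat W_n$ for some sequence. For that sequence and $n\ge t_0$, (B5) and (B6) give regret at least
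$$D_n-\log\widehat W_n\ge\frac k2\log n-C.\qquad\square$$

**Proof of Theorem 3.3.** *Upper bound.* In Algorithm 1 we have $y_t^Tc_t\le1$, so
$$\int U_t\,d\Pi-\int U_{t-1}\,d\Pi=(y_t^Tc_t-1)\int rU_{t-1}\,d\Pi\le0 .$$
Hence $\int U_n\,d\Pi\le1$.

Every $b\in B$ can be written as $(1-r)u+rc$ with $r\in[0,1]$ and $c\in\partial B$. Since $y_t^Tu\le1$, we have $\prod_ty_t^Tb\le U_n(r,c)$. The regret is therefore at most $D=\max\log U_n$. Let the maximum be attained at $(r^*,c^*)$. We may assume $D\ge1$. Since $y_t^Tc^*\le p$, we then have $1\le D\le pnr^*$.

We first integrate over $c$. For $0<r<1$, expand
$$U_n(r,c)=\sum_{S\subset\{1,\dots,n\}}r^{|S|}(1-r)^{n-|S|}\prod_{t\in S}y_t^Tc .$$
Apply (K.1) to each product, on a facet containing $c^*$. This gives
$$\int U_n(r,c)\,\pi_\partial(dc)\ge\frac{U_n(r,c^*)}{2p}\,\mathrm E\,(1+|S|)^{-(p-2)/2}.$$
Here the random set $S$ contains each $t$ independently, with probability $ry_t^Tc^*/(1-r+ry_t^Tc^*)\le pr$. For $r\le r^*$ we have $1+\mathrm E|S|\le2pnr^*$. Jensen's inequality and $p\ge3$ yield
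$$\int U_n(r,c)\,\pi_\partial(dc)\ge\frac{U_n(r,c^*)}{2p\,(2pn)^{(p-2)/2}\sqrt{r^*}}\qquad(0<r<r^*). \tag{B7}$$

We next integrate over $r$. Put
$$\varphi(r)=\log U_n(r,c^*),\qquad\varepsilon=1-r^*,\qquad\beta=\max\{1/D,\sqrt{\varepsilon/D}\}\le1 .$$
We claim that $\varphi\ge D-1$ on $J=[(1-\beta)r^*,r^*]$. By concavity, it suffices to check the left endpoint. If $\beta=1/D$, this follows from concavity and $\varphi(0)=0$.

Otherwise $\varepsilon>0$ and $\beta^2=\varepsilon/D$. Define $\zeta_t$ by
$$1+\zeta_t=(1-r^*+r^*y_t^Tc^*)^{-1}\le1/\varepsilon .$$
The condition $\varphi'(r^*)=0$ gives $\sum_t\zeta_t=0$. Let
$$\omega(\zeta)=\zeta-\log(1+\zeta)=\zeta^2\int_0^1\frac{s\,ds}{1+s\zeta}.$$
Then $D=\sum_t\omega(\zeta_t)$ and $D-\varphi((1-\beta)r^*)=\sum_t\omega(\beta\zeta_t)$. For $0\le s\le1$,
$$\frac{1+s\zeta_t}{1+s\beta\zeta_t}\le\max(1,1+\zeta_t)\le\frac1\varepsilon .$$
Hence $\sum_t\omega(\beta\zeta_t)\le\beta^2D/\varepsilon=1$, which proves the claim.

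On $J$, the Beta$(\frac12,\frac12)$ density is at least $1/\{4\sqrt{r^*(\varepsilon+\beta)}\}$. Since $\varepsilon+\beta\le2\beta^2D$, the prior mass of $J$ is at least $\frac14\sqrt{r^*/(2D)}$. Combining this with (B7), we get
$$1\ge\int U_n\,d\Pi\ge\frac{e^{D-1}}{8p\sqrt{2D}\,(2pn)^{(p-2)/2}} .$$
Thus $D\le\frac{p-2}2\log n+\frac12\log D+C$. This first gives $D=O_p(\log n)$, and substituting back gives the stated bound.

*Lower bound.* Use the markets and notation from the proof of theorem 3.2, with $m=2$ and $c_{t,1}=u$. Then $k=d-1\ge1$ and $\widehat W_n=1$, so the regret is at least $D_n$. We may assume that $D_n\le p\log n$ for all signs, since otherwise the bound already holds. We will find signs for which $Z_n\ge1/6$ and the last eigenvalue $\lambda_d(V_n)$ is at least of order $\log n$.

Draw $\theta$ uniformly from $\Theta$. Given $\theta$ and the past, let $\sigma_t=\pm1$ with probabilities $(1\pm g_t^T\theta)/2$. The first $t$ signs have law $2^{-t}Z_t$. Given these signs, $\theta$ has density $e^{F_t}/Z_t$ relative to the uniform law. With $\tau=\lfloor\sqrt n\rfloor$, we have
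$$\mathrm E\,Z_\tau^{-1}=1,\quad \mathrm E\,Z_n^{-1}=1,\quad \mathrm E\,e^{\{D_\tau-F_\tau(\theta)\}/2}\le2^d,\quad \mathrm E\,e^{F_\tau(\theta)-\theta^TV_\tau\theta}\le1,\quad \mathrm E\,\theta^TV_n\theta\le2p\log n. \tag{B8}$$

The first two statements follow from the law of the signs. For the third, concavity and a change of variables give
$$\int_\Theta e^{\{F_\tau(\theta)+D_\tau\}/2}d\theta\le\int_\Theta e^{F_\tau((\theta+\theta_\tau)/2)}d\theta\le2^d\int_\Theta e^{F_\tau(\theta)}d\theta .$$
For the last two, put $z=g_t^T\theta$ and condition on $\theta$ and the past. The mean of $1+\sigma_tz$ is $1+z^2\le e^{z^2}$, which gives the fourth statement. The mean of $\log(1+\sigma_tz)$ is at least $z^2/2$. Hence $\mathrm E\,\theta^TV_n\theta\le2\,\mathrm E F_n(\theta)\le2p\log n$, which is the fifth.

By Markov's inequality and a union bound, there is an outcome for which each of the five variables in (B8) is at most six times its stated bound. Fix such an outcome and let $n$ be large. By (B5) and (B6) at time $\tau$,
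$$\theta^TV_\tau\theta\ge F_\tau(\theta)-C\ge D_\tau-C\ge\tfrac14\log n-C .$$

Write $\theta=\theta'+\theta''$, where $\theta'$ lies along the last eigenvector of $V_n$ and $\theta''$ lies in the span of the other $k$. By (B5), $\|\theta''\|^2\le12p\log n/(\delta n)$. Since $V_\tau\preceq V_n$ and $V_\tau\preceq\tau I$,
$$\theta^TV_\tau\theta\le2\theta'^TV_n\theta'+2\tau\|\theta''\|^2\le2\lambda_d(V_n)+o(1).$$
It follows that $\lambda_d(V_n)\ge\frac19\log n$ for large $n$. Finally, $Z_n\ge1/6$, so (B5) and (B6) at time $n$ give
$$D_n\ge\frac{p-2}2\log n+\frac12\log\log n-C.\qquad\square$$
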